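# Multistep relaxed extragradient-like schemes with arbitrarily ordered sweeps: a sharp length condition for strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study implicit and explicit schemes for finding a common solution, assumed to exist, of a smooth convex minimization problem and of $m$ generalized mixed equilibrium problems or variational inequalities with inverse strongly monotone mappings in a real Hilbert space. The original schemes visit each of the $m$ problems once per iteration, in a fixed order. We allow any order and repetitions, provided that every problem is visited. Let $\ell$ be the length of such a sweep and $s\to0$ the regularization parameter. The implicit scheme converges strongly if $s\ell$ stays bounded, and for all lengths if $m\le2$. So does the explicit scheme, if $\sum s_n=\infty$ and either weak asymptotic regularity or a standard condition on $\{s_n\}$ holds. For $m\ge3$, the length condition is also necessary for the implicit scheme to converge for all data and all orders. The same construction gives four closed convex sets with a common point for which an unrestricted sequence of projections does not converge weakly.

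## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $B:C\to H$ is *$\eta$-inverse strongly monotone*, where $\eta>0$, if
$$\langle Bx-By,x-y\rangle\ge\eta\|Bx-By\|^2,\qquad\forall x,y\in C.$$
Given $\Theta:C\times C\to\mathbf R$ and a proper lower semicontinuous convex function $\varphi$ on $C$, the generalized mixed equilibrium problem (GMEP) asks for $x\in C$ with
$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Bx,y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
For $\Theta=\varphi=0$ this is the variational inequality problem (VIP). We also consider the minimization over $C$ of a convex functional $f$ with $L$-Lipschitz gradient, and denote its solution set by $\Xi$.

The article [1] proposes two schemes for finding a point of $\Xi$ that solves $M$ GMEPs and $N$ VIPs. An iteration makes one step for each of these $m=M+N$ problems, in a fixed order, followed by a relaxed gradient-projection step and a regularizing step of size $s$. The implicit scheme converges strongly [1, Theorem 3.2]. The explicit one does so if it is weakly asymptotically regular and $\sum s_n=\infty$ [1, Theorem 3.4].

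Other orders have been studied for related regularized methods: cyclic orders by Bauschke [3] and Yamada [18], more flexible controls by Hirstoaga [12], and strings of operators by Censor and Nisenbaum [9]. The usual argument shows that the displacement during a pass through all the operators tends to zero in norm. For a pass of $\ell$ steps this displacement is $O(\sqrt{s\ell})$, so the argument extends as far as $s\ell\to0$.

Unrestricted orders lead to an old question. Amemiya and Ando [2] proved that unrestricted products of finitely many linear orthogonal projections converge weakly. For closed convex sets with a common point, see Bruck [7] and Dye and Reich [11]; the latter proved weak convergence for three sets. The case of four or more sets is recorded as open by Borodin and Kopecká [6], and we know of no earlier solution.

In this paper we determine how long an arbitrarily ordered pass in the implicit scheme may be. Theorems 3.4 and 3.5 extend both theorems of [1] to a class of passes that includes all those with $s\ell=O(1)$. The displacement need no longer vanish, and the proof studies the weak limit of the whole path instead. Theorem 3.8 and Corollary 3.9 show that, for the implicit scheme and $m\ge3$, no weaker bound on the lengths works for all data. Theorem 3.10 answers the question on four convex sets in the negative.

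The idea of moving to infinity through successive orthogonal directions, with little change of norm, comes from the counterexamples to *norm* convergence of Hundal [13] and of Kopecká and Paszkiewicz [14]. The additional difficulty here is to make the path return to the same weak limit again and again.

## 2. Preliminaries

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. As in [1], every pair $(\Theta,\varphi)$ satisfies the following conditions:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous;
- (B) either $C$ is bounded, or for all $x\in H$ and $r>0$ there is $y\in C$ such that $\Theta(z,y)+\varphi(y)-\varphi(z)+\frac1r\langle y-z,z-x\rangle<0$ for all $z\in C$ outside a bounded set.

**Proposition 2.1** ([8]; see [1, Proposition 2.4]). *For $r>0$ and $x\in H$ there is exactly one $y=T_r^{(\Theta,\varphi)}x\in C$ such that*
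$$\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle y-x,z-y\rangle\ge0,\qquad\forall z\in C.$$
*The mapping $T_r^{(\Theta,\varphi)}$ is firmly nonexpansive.*

**Lemma 2.2** (see [4]).

1. *If $S:C\to C$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$, then $Sx=x$.*
2. *Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator $\mathcal M$. Both $J=(I+\mathcal M)^{-1}$ and $I-J$ are defined on $H$ and are $1$-inverse strongly monotone.*

**Lemma 2.3.** *Let $B$ be $\eta$-inverse strongly monotone, let $[a,b]\subset(0,2\eta)$, and put $J_r=T_r^{(\Theta,\varphi)}(I-rB)$ for $r\in[a,b]$. Then $J_r$ is nonexpansive and its fixed points are the solutions of (1.1). Moreover:*

1. *there is $c>0$, independent of $r$, such that $\|J_rx-y\|^2\le\|x-y\|^2-c\|x-J_rx\|^2$ for all $x\in C$ and all solutions $y$;*
2. *if $x_k\rightharpoonup x$, $r_k\in[a,b]$ and $x_k-J_{r_k}x_k\to0$, then $x$ solves (1.1).*

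*Proof.* The description of the fixed points follows from the definition. With $U=I-rB$, inverse strong monotonicity and Proposition 2.1 give
$$\|J_rx-J_ry\|^2\le\|x-y\|^2-\Big(\frac{2\eta}r-1\Big)\|r(Bx-By)\|^2-\|(Ux-J_rx)-(Uy-J_ry)\|^2 .$$
The last two vectors add up to $(x-J_rx)-(y-J_ry)$. This proves nonexpansiveness and (1), with $c=\frac12\min\{1,2\eta/b-1\}$.

Adding the inequalities that define $y=J_rx$ and $y'=J_ax$, and using (A2), we get
$$\Big\langle\frac{y-x}r-\frac{y'-x}a,\,y'-y\Big\rangle\ge0.$$
Hence $\|y'-y\|\le(1-a/r)\|y-x\|$, so $\|x-J_ax\|\le2\|x-J_rx\|$. Now (2) follows from Lemma 2.2(1). ∎

We also use the fact that a Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative.

## 3. Main results

The standing assumptions are as follows.

- For $i=1,\dots,m$, the set $\Omega_i$ is the solution set of (1.1) for data $(\Theta_i,\varphi_i,B_i)$, where $B_i$ is $\eta_i$-inverse strongly monotone. We put $J_{i,r}=T_r^{(\Theta_i,\varphi_i)}(I-rB_i)$ for $r\in[a_i,b_i]\subset(0,2\eta_i)$. For a VIP this is $P_C(I-rB_i)$.
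- As in [1], $P_C(I-\frac{2-4s}L\nabla f)=sI+(1-s)T_s$, with $T_s$ nonexpansive for $0<s<\frac12$.
- $A:H\to H$ is Lipschitz, and $G=A-I$ is $\sigma$-strongly monotone with $\sigma>0$. The strongly positive operator of [1] has $\sigma=\bar\gamma-1$.
- $F:H\to H$ and $V:C\to H$ are Lipschitz, and $\mu,\gamma\ge0$. (An $F$ given only on $C$ is extended by Kirszbraun's theorem.)
- $\Omega=\Xi\cap\Omega_1\cap\dots\cap\Omega_m\ne\emptyset$.

Put $T=P_C(I-\frac2L\nabla f)$. Then $T_s-T=O(s)$ uniformly on bounded sets, $T$ is nonexpansive, and $\operatorname{Fix}T_s=\operatorname{Fix}T=\Xi$. Let $\tilde x\in\Omega$ be the unique solution of
$$\langle(A-I)\tilde x,p-\tilde x\rangle\ge0,\qquad\forall p\in\Omega.\tag{3.1}$$

**Definition 3.1.** A *sweep of length $\ell$* is a product $W=J_{i_\ell,r_\ell}\cdots J_{i_1,r_1}$ in which each index $1,\dots,m$ occurs and $r_\nu\in[a_{i_\nu},b_{i_\nu}]$. Factors are counted in the order in which they are applied. The sweep is *$(K,s)$-admissible* if it can be cut into at most $K$ consecutive pieces, each of one of the following types:

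- (I) the piece has at most $K/s$ factors;
- (II) every index of the piece already occurs among its first $K$ factors.

For $K\ge1$, every sweep with $s\ell\le K$ is admissible. If $m\le2$, every sweep is $(2,s)$-admissible: cut just before the last factor of the initial run of equal indices.

For a sweep $W$ define
$$\Phi_{s,\alpha,W}x=P_C\big[(I-sA)T_sWx+s\big(\alpha\gamma Vx+(I-\alpha\mu F)T_sWx\big)\big].$$
The implicit and explicit schemes are
$$x_t=\Phi_{s_t,t,W_t}x_t,\tag{3.2}$$
$$x_{n+1}=\Phi_{s_n,\alpha_n,W_n}x_n,\qquad x_0\in C.\tag{3.3}$$
Here $s_t,s_n\in(0,\frac12)$ and $\alpha_n\in[0,1]$, and we always assume that $s_t\to0$ as $t\to0$ and that $s_n,\alpha_n\to0$. The schemes of [1] correspond to the order $1,2,\dots,m$.

**Proposition 3.2.** *For small $s$ and $\alpha$, the mapping $\Phi=\Phi_{s,\alpha,W}$ is a contraction for every sweep $W$. The net (3.2) is well defined and bounded for small $t$, and the sequence (3.3) is bounded. Put*
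$$z=T_sWx,\qquad e=\|x-\tilde x\|^2-\|z-\tilde x\|^2\ge0.$$
*Then, uniformly in $W$ and for $x$ in a bounded subset of $C$, we have $\|\Phi x-z\|=O(s)$ and*
$$\|\Phi x-\tilde x\|^2\le(1-2\sigma s)\|x-\tilde x\|^2-\tfrac12e-2s\langle G\tilde x,\Phi x-\tilde x\rangle+O(s^2+s\alpha).\tag{3.4}$$

*Proof.* We have $\Phi x=P_C[z-sGz+s\alpha(\gamma Vx-\mu Fz)]$. The mapping $I-sG$ has Lipschitz constant at most $1-\sigma s+O(s^2)$. Hence $\Phi$ has Lipschitz constant at most $1-\sigma s/2$ for small $s,\alpha$. Since $\|\Phi\tilde x-\tilde x\|=O(s)$,
$$\|\Phi x-\tilde x\|\le(1-\sigma s/2)\|x-\tilde x\|+O(s),$$
which gives both boundedness assertions.

The point $z$ is within $O(s)$ of $TWx\in C$, so $\|\Phi x-z\|=O(s)$. Finally,
$$\|\Phi x-\tilde x\|^2\le(1-2\sigma s)\|z-\tilde x\|^2-2s\langle G\tilde x,z-\tilde x\rangle+O(s^2+s\alpha),$$
and (3.4) follows when $2\sigma s\le\frac12$. ∎

The next lemma replaces the usual estimate of the displacement. It says that in the weak limit an admissible sweep can only move *away* from $\tilde x$.

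**Lemma 3.3.** *Let $s_k\to0$, and let $W_k$ be $(K,s_k)$-admissible with $K$ fixed. Suppose that $x_k\in C$, $x_k\rightharpoonup w$, $T_{s_k}W_kx_k\rightharpoonup w'$, and*
$$\|x_k-\tilde x\|^2-\|T_{s_k}W_kx_k-\tilde x\|^2=O(s_k).$$
*Then $\|w'-\tilde x\|\ge\|w-\tilde x\|$. If equality holds, then $w\in\bigcap_i\Omega_i$ and $w'=Tw$.*

*Proof.* Take $\tilde x$ as the origin. Let $x_k^0=x_k,x_k^1,\dots$ be the successive points of the sweep, and put $e_k^\nu=\|x_k^{\nu-1}\|^2-\|x_k^\nu\|^2$. By Lemma 2.3,
$$c\|x_k^\nu-x_k^{\nu-1}\|^2\le e_k^\nu,\qquad\sum_\nu e_k^\nu=O(s_k).\tag{3.5}$$
If step $\nu$ has index $i$, it does not increase the distance to any point of $\Omega_i$. That is,
$$2\langle x_k^\nu-x_k^{\nu-1},y\rangle\ge-e_k^\nu,\qquad\forall y\in\Omega_i.\tag{3.6}$$

Pass to a subsequence along which the number of pieces, their types and their sets of indices are constant, and their endpoints converge weakly. Consider one piece, with index set $\mathcal I$ and with initial and final weak limits $a$ and $b$. We claim that
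$$\|b\|\ge\|a\|,\quad\text{with equality only if }a=b\in\bigcap_{i\in\mathcal I}\Omega_i.\tag{3.7}$$

For type (II), (3.5) and Lemma 2.3(2) give $a\in\Omega_i$ for every $i\in\mathcal I$. Summing (3.6) with $y=a$ yields $\langle b-a,a\rangle\ge0$, which implies (3.7).

For type (I), (3.5) and the Cauchy–Schwarz inequality bound the length of the polygonal path of the piece by a constant $D>0$. Parametrize this path by arc length, and keep it constant after its end, to obtain $\omega_k:[0,D]\to H$. Write
$$\omega_k(\tau)=\omega_k(0)+\sum_{i\in\mathcal I}v_{k,i}(\tau),$$
where $v_{k,i}(\tau)$ is the displacement due to steps of index $i$ up to time $\tau$. These curves are $1$-Lipschitz. After a diagonal extraction, $v_{k,i}(\tau)\rightharpoonup v_i(\tau)$ for every $\tau$, where $v_i$ is $1$-Lipschitz. The curve $\omega=a+\sum_iv_i$ joins $a$ to $b$.

Let $Z_i=\{\tau:\omega(\tau)\in\Omega_i\}$. If steps of index $i$ start at times $\tau_k\to\tau$ along a subsequence, then $\tau\in Z_i$ by Lemma 2.3(2). Hence $Z_i\ne\emptyset$. Since the steps tend to zero uniformly, it also follows that $v_i$ is locally constant outside $Z_i$.

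By (3.6), $\langle v_i(\cdot),y\rangle$ is nondecreasing for every $y\in\Omega_i$. So at every point $\tau$ where all the $v_i$ are differentiable,
$$\langle\dot v_i(\tau),\omega(\tau')\rangle\ge0,\qquad\forall\tau'\in Z_i.\tag{3.8}$$
In particular $\langle\dot v_i,\omega\rangle\ge0$ almost everywhere, and
$$\|b\|^2-\|a\|^2=2\sum_i\int_0^D\langle\dot v_i,\omega\rangle\,d\tau\ge0.$$

Suppose that equality holds, so that every integrand vanishes almost everywhere. Almost every $\tau\in Z_i$ is an accumulation point of $Z_i$ from both sides. For almost every such $\tau$, the function of $\tau'$ in (3.8) vanishes at $\tau$ and is differentiable there, so its derivative is zero. Thus $\langle\dot v_i,\dot\omega\rangle=0$ almost everywhere on $Z_i$. The same holds outside $Z_i$, where $\dot v_i=0$. Summing over $i$ gives $\dot\omega=0$ almost everywhere. As each $Z_i$ is nonempty, (3.7) follows.

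Apply (3.7) to all the pieces. The weak limit $v\in C$ of $W_kx_k$ satisfies $\|v\|\ge\|w\|$, with equality only if $v=w\in\bigcap_i\Omega_i$. Moreover, $\|W_kx_k\|^2-\|TW_kx_k\|^2\to0$. Expanding $\|TW_kx_k-Tv\|^2\le\|W_kx_k-v\|^2$ and passing to the limit, we obtain
$$\|w'-Tv\|^2\le\|w'\|^2-\|v\|^2 .$$
Both assertions follow. ∎

**Theorem 3.4.** *Suppose that $W_t$ is $(K,s_t)$-admissible for a fixed $K$ and all small $t$. Then the net (3.2) converges strongly, as $t\to0$, to the solution $\tilde x$ of (3.1).*

*Proof.* Let $t_k\to0$ with $x_{t_k}\rightharpoonup w$. Since $\Phi x_t=x_t$, (3.4) gives $e=O(s_t)$. By Proposition 3.2, Lemma 3.3 applies with $w'=w$, so $w\in\Omega$. Now (3.4) and (3.1) yield
$$\sigma\limsup_k\|x_{t_k}-\tilde x\|^2\le-\langle G\tilde x,w-\tilde x\rangle\le0.$$
As the net is bounded, the theorem follows. ∎

In the next theorem, (a) is the hypothesis of [1], while (b) and (c) are the conditions of Xu [17] and Wittmann [16]. The end of the proof uses Takahashi's invariant mean argument [15].

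**Theorem 3.5.** *Suppose that $W_n$ is $(K,s_n)$-admissible for a fixed $K$, that $\sum s_n=\infty$, and that one of the following holds:*
$$\text{(a) }x_{n+1}-x_n\rightharpoonup0;\qquad\text{(b) }s_{n+1}/s_n\to1;\qquad\text{(c) }\sum|s_{n+1}-s_n|<\infty.$$
*Then the sequence (3.3) converges strongly to $\tilde x$.*

*Proof.* After discarding finitely many terms, we may assume that (3.4) holds at every step and that $\beta_k=2\sigma s_k\le\frac12$. Let $e_k$ be the value of $e$ at step $k$, and put
$$\pi_{n,k}=\beta_k\prod_{j=k+1}^n(1-\beta_j),\qquad 0\le k\le n.$$
As $n\to\infty$, we have $\sum_k\pi_{n,k}\to1$, and $\pi_{n,k}\to0$ for each fixed $k$. Iterating (3.4) gives
$$\|x_{n+1}-\tilde x\|^2+\frac1{4\sigma}\sum_k\pi_{n,k}\frac{e_k}{s_k}\le-\frac1\sigma\sum_k\pi_{n,k}\langle G\tilde x,x_{k+1}-\tilde x\rangle+o(1).\tag{3.9}$$

The closed convex hull $X$ of $\{x_k\}$ is compact and metrizable in the weak topology. Let $\nu$ be any subsequential weak* limit of the measures
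$$\sum_k\pi_{n,k}\,\delta_{(x_k,\,x_{k+1},\,e_k/s_k)}\quad\text{on }X\times X\times[0,\infty].$$
It is a probability measure, and every point of its support is a subsequential limit of these triples. By (3.9), the third coordinate is finite almost everywhere.

The first two coordinates $w,w'$ have the same distribution. Under (a), they coincide on the support. Under (b) or (c), the identity
$$\pi_{n,k}-\pi_{n,k-1}=(\beta_k-\beta_{k-1}+\beta_k\beta_{k-1})\prod_{j=k+1}^n(1-\beta_j)$$
shows that $\pi_{n,0}+\pi_{n,n}+\sum_{k=1}^n|\pi_{n,k}-\pi_{n,k-1}|\to0$, which gives the claim.

By Lemma 3.3, $\|w'-\tilde x\|\ge\|w-\tilde x\|$ almost everywhere. The two sides are Borel functions with equal integrals, so they are equal almost everywhere. Hence $w\in\bigcap_i\Omega_i$ and $w'=Tw$ almost everywhere. The barycenter $\bar w=\int w\,d\nu$ lies in $\bigcap_i\Omega_i$, and
$$\int\|w-T\bar w\|^2d\nu=\int\|Tw-T\bar w\|^2d\nu\le\int\|w-\bar w\|^2d\nu.$$
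This forces $T\bar w=\bar w$, so $\bar w\in\Omega$. Along the chosen subsequence, the right side of (3.9) tends to $-\sigma^{-1}\langle G\tilde x,\bar w-\tilde x\rangle\le0$. Every subsequence has a further subsequence of this kind, so $x_n\to\tilde x$. ∎

We now turn to the necessity of the length condition. All congruences below are modulo $3$. A *new* vector is a unit vector orthogonal to all vectors chosen before; the space is enlarged when necessary and remains separable.

For an integer $Q$ and a large integer $R$, put
$$\vartheta(h)=\min\Big\{1,\max\Big\{0,\frac{[h]-Q-1}{R-2Q-2}\Big\}\Big\},\qquad h\in\mathbf Z,$$
where $[h]$ is the multiple of $3$ nearest to $h$. This function equals $0$ for $h\le Q$ and $1$ for $h\ge R-Q$. Its increments lie in $[0,4/R]$, and
$$\vartheta(h)=\vartheta(h-1)\quad\text{unless }h\equiv2.\tag{3.10}$$
Given $n$, write $\tau_l=(l-n)/R$ for $n\le l\le n+R$. If $|j-n|\le Q$, then $\vartheta(l-j)-\tau_l$ vanishes for $l=n$ and $l=n+R$. For fixed $Q$ it is $O(1/R)$, uniformly in $l$.

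**Lemma 3.6.** *There are vectors $w_0=0,w_1,w_2,\dots$ in the unit ball of a separable Hilbert space such that, with $\Delta_j=w_{j+1}-w_j$:*

1. *$\langle\Delta_j,w_l\rangle\ge0$ whenever $l\not\equiv j+2$;*
2. *for each $j$, $\langle w_j,w_l\rangle=0$ for all large $l$;*
3. *for infinitely many $n\equiv1$, we have $\langle\Delta_j,w_n\rangle\ge0$ for all $j<n$;*
4. *there are pairwise orthogonal vectors $w_j^*$ with $\langle w_j^*,w_l\rangle=\delta_{jl}$ for $j,l\ge1$.*

*Proof.* Call $w_0=0,\dots,w_n$ a *chain* if it satisfies (1) and $\langle\Delta_j,w_j\rangle>0$ for $1\le j<n$. Norms increase along a chain. Call $p_0=w_n,p_1,\dots,p_q$ a *route* for the chain if:

- $w_1,\dots,w_{n-1},p_0,\dots,p_q$ are linearly independent;
- $\langle\Delta_j,p_h\rangle\ge0$ for all $j<n$ and all $h$, strictly when $j=n-1$ and $h\le1$;
- $\langle p_{g+1}-p_g,p_h\rangle>0$ whenever $0\le g<q$ and $g\le h\le q$.

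*Step 1. If $q\ge1$, the chain extends to a chain that ends at $p_1$ and has the route $p_1,\dots,p_q$.*

Let $u_1,\dots,u_{n-1}$ be the vectors dual to $w_1,\dots,w_{n-1}$ in the dual basis of the independent family above. They are orthogonal to every $p_h$. Take $Q=n$ and a large $R\equiv0$. For $n\le l\le n+R$ put
$$w_l=p_0+\tau_l(p_1-p_0)+\sum_{j=1}^{n-1}\big(\vartheta(l-j)-\tau_l\big)\langle w_j,p_1-p_0\rangle u_j+\frac{g_l}R,$$
where $g_n=g_{n+R}=0$ and the other $g_l$ are new. Then $w_n=p_0$ and $w_{n+R}=p_1$. The last two terms are $O(1/R)$ and are orthogonal to every $p_h$. Also,
$$\langle w_j,w_l\rangle=\langle w_j,\,p_0+\vartheta(l-j)(p_1-p_0)\rangle,\qquad0\le j<n\le l.\tag{3.11}$$

We check the chain inequalities for large $R$.

- Let $j\le n-2$, $l\ge n$ and $l\not\equiv j+2$. By (3.10) and (3.11), $\langle\Delta_j,w_l\rangle$ is a convex combination of $\langle\Delta_j,p_0\rangle$ and $\langle\Delta_j,p_1\rangle$, hence nonnegative.
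- For $l\ge n$, we have $\langle\Delta_{n-1},w_l\rangle\ge\min_{h\le1}\langle\Delta_{n-1},p_h\rangle-O(1/R)>0$.
- Let $l\ge n>j$ and $j\not\equiv l+2$. Then $l+1-j\not\equiv2$, so $\langle\Delta_l,w_j\rangle=0$.
- For $l,l'\ge n$, we have $\langle\Delta_l,w_{l'}\rangle\ge R^{-1}\min_{h\le1}\langle p_1-p_0,p_h\rangle-O(R^{-2})>0$.

Finally, $\langle\Delta_l,p_h\rangle=R^{-1}\langle p_1-p_0,p_h\rangle>0$ for $l\ge n$, and the vectors $g_l$ preserve linear independence. This proves Step 1.

*Step 2.* Suppose that the single point $w_n$ is a route. Let $g$ be new, $q\ge2$ and $\beta=\pi/(2q)$, and put
$$p_h=(\cos\beta)^{-2h}\big(\cos(h\beta)\,w_n+\sin(h\beta)\,\|w_n\|g\big),\qquad0\le h\le q.$$
The second property of a route is clear. The third follows from $\cos((j-1)\beta)>\cos^2\beta\cos(j\beta)$ for $0\le j\le q$. Adding small multiples of new vectors to $p_1,\dots,p_q$ gives the first property and preserves the others.

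By $q$ applications of Step 1, the chain extends to one ending at $p_q$. The point $p_q$ is again a route, and it is orthogonal to $w_1,\dots,w_n$. Since $(\cos\beta)^{-2q}\to1$ as $q\to\infty$, its norm can be made arbitrarily close to $\|w_n\|$.

*Step 3.* Start with $n_1=1$ and any $w_1\ne0$, and repeat Step 2 with summable increases of the norm. We obtain a bounded infinite chain whose stages end at indices $n_k\equiv1$. These indices satisfy (3). If $j\le n_k$, then $w_j$ is orthogonal to every route used from index $n_{k+1}$ on. By (3.11), it is orthogonal to all $w_l$ with $l\ge n_{k+1}$. This is (2).

Now add $\epsilon_jg_j'$ to each $w_j$, $j\ge1$, where the $g'_j$ are new, $\epsilon_j>0$ and $\epsilon_j^2\le\min\{1,\langle\Delta_j,w_j\rangle\}$. Only the diagonal of the Gram matrix changes, and (1)–(3) persist. Property (4) holds with $w_j^*=g_j'/\epsilon_j$. A rescaling completes the proof. ∎

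Next we close initial parts of this path into polygons. For an oriented edge $e$, let $d_e$ be its endpoint minus its starting point.

**Lemma 3.7.** *In the ball of radius $\frac12$ of a separable Hilbert space $E$ there are closed polygons $\Gamma_1,\Gamma_2,\dots$, all starting and ending at one point $u\ne0$. Each has a vertex orthogonal to $u$, and its edges are coloured $1,2,3,\dots,1,2,3$. List all edges, polygon after polygon. If $e$ precedes $e'$ and they have the same colour, then:*

1. *$\langle d_e,y\rangle\ge0$ for all $y\in e'$;*
2. *if they belong to the same polygon, then either $\langle d_e,y\rangle>0$ for all $y\in e'$, or $\langle d_{e'},y\rangle\ge0$ for all $y\in e$.*

*Proof.* Take the vectors of Lemma 3.6 and put $u=w_1$. The sets $S_n=\{j:\langle w_j,w_n\rangle\ne0\}$ are finite, $n\in S_n$ for $n\ge1$, and $\min S_n\to\infty$. Choose an increasing sequence of indices $n$ as in Lemma 3.6(3) whose sets $S_n$ are disjoint and do not contain $1$. Each such $n$ gives one polygon, as follows.

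Take $Q=\max S_n$, a large $R\equiv1$, and new vectors $g_n,\dots,g_{n+R-1}$. Put $y_l=w_l$ for $1\le l\le n$. For $n\le l\le n+R$ put
$$y_l=(1-\tau_l)w_n+\sum_{j\in S_n}\big(\tau_l-\vartheta(l-j)\big)\langle w_j,w_n\rangle w_j^*+\frac3{\sqrt R}\sum_{a=n}^{l-1}g_a .$$
Close the polygon with
$$y_{n+R+1}=v:=\frac1{\sqrt R}\sum_{\substack{n<a<n+R\\a\equiv2}}(g_a-g_{a-1}),\qquad y_{n+R+2}=u.$$
The edge $[y_j,y_{j+1}]$ has colour $j$ modulo $3$. Call it *outgoing* if $j<n$ and *returning* if $n\le j<n+R$. The two remaining *closing* edges have colours $2$ and $3$. For large $R$, all vertices have norm at most $5$. The vertex $y_{n+R}$ lies in the span of the $g_a$, so it is orthogonal to $u$.

For all $j\ge0$ and $n\le l\le n+R$,
$$\langle w_j,y_l\rangle=(1-\vartheta(l-j))\langle w_j,w_n\rangle.$$
In particular $\langle u,y_l\rangle=0$. By (3.10) and Lemma 3.6(3),
$$\langle\Delta_j,y_l\rangle\ge0\quad(0\le j<n,\ l\not\equiv j+2),\qquad\langle y_{l+1}-y_l,w_j\rangle=0\quad(l<n+R,\ j\not\equiv l+2).\tag{3.12}$$

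We verify (1) and (2) within one polygon.

- For two outgoing edges, or an outgoing and a returning edge, the inner products are nonnegative in both directions, by Lemma 3.6(1) and (3.12).
- For two returning edges the strict alternative holds. Indeed, for $n\le a<l\le n+R$,
$$\langle y_{a+1}-y_a,y_l\rangle=(1-\tau_l)\langle y_{a+1}-y_a,w_n\rangle+O(R^{-2})+\frac9R\ge\frac5R-O(R^{-2})>0.$$
- The first closing edge is orthogonal to all outgoing edges. The direction of a returning edge of colour $2$ has inner products $9/R$ and $3/R$ with its two endpoints.
- Against outgoing edges, the last edge $[v,u]$ behaves like $[w_0,w_1]$, so Lemma 3.6(1) applies. It is orthogonal to the returning edges of colour $3$, because $\langle v,y_l\rangle=0$ for $n\le l\le n+R$, $l\not\equiv2$.

Now let $e'$ belong to a later polygon. If $e$ is outgoing or is the last edge, (1) follows from Lemma 3.6(1) and the first relation in (3.12) for the later polygon. The first closing edge is orthogonal to all later polygons. If $e$ is returning, the second relation in (3.12) deals with the vertices $w_j$ of $e'$. All other vertices of a later polygon are orthogonal to $d_e$, by Lemma 3.6(4) and the disjointness of the sets $S_n$. Finally, divide all vectors by $10$. ∎

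We lift these polygons to the unit sphere. Replace each vertex $y$ by $z=y+\rho h$, where $\rho=\sqrt{1-\|y\|^2}$ and $h$ is a new vector orthogonal to $E$. Each vertex of each polygon receives its own $h$, except that the first and last vertices of $\Gamma_k$ have one common lift $z_k$. Thus $z_k\rightharpoonup u$.

Let $z=y+\rho h$ and $z'=y'+\rho'h'$ be the lifted ends of an edge $e$. The unit vectors
$$d=\frac{z'-z}{\|z'-z\|},\qquad g=\frac{\rho'h+\rho h'}{\sqrt{\rho^2+\rho'^2}}$$
are orthogonal, and $\langle g,z\rangle=\langle g,z'\rangle>0$. Hence $z$ is joined to $z'$ by a circular arc
$$\xi_e(\tau)=o+r\big(\cos((2\tau-1)\beta)\,g+\sin((2\tau-1)\beta)\,d\big),\qquad0\le\tau\le1,$$
with $o\perp g,d$, $0<r\le1$ and $0<\beta<\pi/2$. This arc lies on the unit sphere, and $\|\dot\xi_e\|\le\pi$, $\|\ddot\xi_e\|\le\pi^2$.

The $E$-component of $\xi_e$ stays on $e$, and that of $\dot\xi_e$ is a strictly positive multiple of $d_e$. The remaining components lie in the span of $h,h'$. Distinct edges of one colour have no vector $h$ in common. So if $e$ precedes $e'$ and they have the same colour,
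$$\langle\dot\xi_e(\tau),\xi_{e'}(\tau')\rangle\ge0,\qquad\langle\xi_e(\tau),\xi_{e'}(\tau')\rangle\le\tfrac14 .\tag{3.13}$$

**Theorem 3.8.** *Let $m\ge3$, and prescribe one of the following:*

1. *parameters $s_t\to0$ and integers $\ell_t\ge m$ with $\limsup_{t\to0}s_t\ell_t=\infty$;*
2. *parameters $s_n=\frac13(n+1)^{-a}$ with $0<a\le1$ and $\alpha_n\to0$, and integers $\ell_n\ge m$ with $s_n\ell_n\to\infty$.*

*Then there are data satisfying the standing assumptions, and sweeps of length at most $\ell_t$ (respectively $\ell_n$), for which (3.2) (respectively (3.3)) does not converge strongly to any point of $\Omega$. One can take $C=H$ separable, $f=0$, $\Theta_i=\varphi_i=0$, $A=\frac32I$, $F=I$, $\mu=1$, $V=0$, and all $\eta_i$ and all inner steps equal to $1$.*

*Proof.* By Lemma 3.7(2) and compactness, we can choose positive integers $n_e$, successively along each polygon, such that
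$$\frac{\langle\dot\xi_e(\tau),\xi_{e'}(\tau')\rangle}{n_e}+\frac{\langle\dot\xi_{e'}(\tau'),\xi_e(\tau)\rangle}{n_{e'}}\ge0\tag{3.14}$$
for all $\tau,\tau'$ and all edges $e,e'$ of the same colour and polygon. For $e=e'$ the left side is zero. Put $L_k=\sum_{e\in\Gamma_k}n_e$.

Given positive integers $Q_k$, attach to each point $x=\xi_e(\tau)$, $e\in\Gamma_k$, the vector
$$x^*=\frac1{Q_kn_e}\Big(\frac{x}{Q_k}-\dot\xi_e(\tau)\Big).$$
For every $y$,
$$\langle x^*,x-y\rangle=\frac1{Q_kn_e}\Big(\langle\dot\xi_e(\tau),y\rangle+\frac{1-\langle x,y\rangle}{Q_k}\Big).\tag{3.15}$$

Let $\mathcal G_i$ consist of $(0,0)$ and the pairs $(x,x^*)$ of colour $i$. This set is monotone if each $Q_k$ is large enough in terms of the preceding ones. Indeed, (3.15) settles comparisons with $(0,0)$. Together with (3.14), it settles comparisons within one polygon. If $(y,y^*)$ comes from a later polygon $\Gamma_{k'}$, then (3.13) gives
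$$\langle x^*-y^*,x-y\rangle\ge\frac3{4Q_k^2n_e}-\frac{\pi}{Q_{k'}},$$
which is nonnegative for large $Q_{k'}$.

Extend $\mathcal G_i$ to a maximal monotone operator with resolvent $J_i$, and put $B_i=I-J_i$ for $i\le3$. For $i>3$ put $B_i=0$. Then $0\in\Omega$.

Since $\Gamma_1$ leads from $u$ to a vertex orthogonal to $u$, one of its edges has $\langle d_e,u\rangle<0$. For large $Q_1$, (3.15) is negative at $y=u$ for this edge. By monotonicity, $u$ is not a zero of the corresponding operator. Thus $u\notin\Omega$.

Let $e\in\Gamma_k$ have colour $i$, and put $R=Q_kn_e$. Since $J_i(x+x^*)=x$, Taylor's formula and nonexpansiveness give
$$\|J_i\xi_e(\tau-1/R)-\xi_e(\tau)\|\le\frac{\pi^2}{2R^2}+\frac1{Q_kR}.$$
Consequently $\|J_i^R\xi_e(0)-\xi_e(1)\|\le6/Q_k$. Compose these powers along $\Gamma_k$ and append the identity factors with $i>3$. We get a sweep $W^{(k)}$ of length at most $Q_kL_k+m$ such that
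$$\|W^{(k)}z_k-z_k\|\le6L_k/Q_k.$$

The numbers $L_k$ were fixed before the $Q_k$. In case (1), we can therefore choose $t_k\downarrow0$ such that $Q_k=\lceil kL_k/s_{t_k}\rceil$ is as large as required and $Q_kL_k+m\le\ell_{t_k}$. Use $W^{(k)}$ at $t=t_k$.

In case (2), choose $j_k>2j_{k-1}$ so large that $Q_k=\lceil kL_k/s_{j_k}\rceil$ is as large as required and $Q_kL_k+m\le\ell_n$ for $j_k\le n<2j_k$. Use $W^{(k)}$ for these $n$.

Elsewhere use the order $1,\dots,m$. Whenever $W^{(k)}$ is used with parameter $s$, we have $\|W^{(k)}z_k-z_k\|\le12s/k$.

Now move the origin to $u$ and take the remaining data as in the statement. In the old coordinates, the mapping $\Phi$ reads
$$x^+=Wx+\lambda(u-Wx),\qquad\lambda=s(\tfrac12+\alpha).$$
Suppose that the scheme converges strongly to $\bar x$. Then $Wx\to\bar x$ as well. Since $z_k\rightharpoonup u$, at the steps that use $W^{(k)}$ we have
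$$\begin{aligned}\|x^+-z_k\|^2&\le\|W^{(k)}x-z_k\|^2+2\lambda\langle u-W^{(k)}x,x^+-z_k\rangle\\&\le\|x-z_k\|^2-2\lambda\big(\|\bar x-u\|^2+o(1)\big),\end{aligned}$$
uniformly as $k\to\infty$. In case (1), $x^+=x$, so $\bar x=u$. In case (2), sum over $j_k\le n<2j_k$. The numbers $\lambda$ add up to at least $1/12$, while $x_{2j_k}-x_{j_k}\to0$. Again $\bar x=u$. As $u\notin\Omega$, the proof is complete. ∎

Theorems 3.4 and 3.8(1) give the exact criterion.

**Corollary 3.9.** *Fix $m\ge1$, parameters $s_t\to0$ and integers $\ell_t\ge m$. The following are equivalent:*

1. *in every real Hilbert space, for all data satisfying the standing assumptions and all sweeps $W_t$ of length at most $\ell_t$, the net (3.2) converges strongly to $\tilde x$;*
2. *$m\le2$ or $\limsup_{t\to0}s_t\ell_t<\infty$.*

For the explicit scheme we claim no such equivalence. Theorem 3.8(2) covers only power steps with $s_n\ell_n\to\infty$.

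Finally we apply the same arcs to projections. The use of rapidly decreasing values to turn a curve into a gradient trajectory is in the spirit of Durand-Cartagena and Lemenant [10]. For the link between alternating projections and proximal steps, see Bauschke, Matoušková and Reich [5].

**Theorem 3.10.** *There are four closed convex sets with a common point in a separable Hilbert space, and a sequence obtained by successive metric projections onto them, each used infinitely often, that does not converge weakly.*

*Proof.* This time give the last vertex of $\Gamma_k$ the same lift as the first vertex of $\Gamma_{k+1}$. The arcs now form one infinite curve, and (3.13) still holds. Subdivide each arc into finitely many parts, obtaining consecutive points $x_0,x_1,\dots$ whose chords $d_j=x_{j+1}-x_j$ satisfy $0<\|d_j\|\le\frac12$ and $\sum\|d_j\|^2<\infty$. Each chord has the colour of its arc. Put
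$$\rho_0=1,\qquad\rho_{j+1}=\frac{\rho_j}{1+\|d_j\|^2},\qquad q_j=\rho_jx_j,\qquad D_j=q_{j+1}-q_j.$$
Then $\rho_j\downarrow\rho>0$. We have $\langle q_j,u\rangle=0$ infinitely often and $\langle q_j,u\rangle\ge\rho\|u\|^2$ infinitely often. So $\{q_j\}$ does not converge weakly.

We claim that for each $j$ there is $\epsilon_j>0$ such that
$$\langle D_j,y-q_{j+1}\rangle\ge\epsilon_j\tag{3.16}$$
for $y=0$, and for every $y=q_l$ such that $l\ge j+2$ and $x_l$ is an endpoint of a chord of the same colour as $d_j$. The left side equals $\rho_{j+1}^2\psi(\lambda)$ for some $\lambda\in[0,1]$, where
$$\psi(\lambda)=\langle d_j-\|d_j\|^2x_j,\ \lambda x_l-x_{j+1}\rangle,\qquad\psi(0)\ge\tfrac38\|d_j\|^2.$$
If $x_l$ lies on a later arc of this colour, (3.13) gives $\psi(\lambda)\ge\frac18\|d_j\|^2$. For the finitely many $x_l$ on the same arc,
$$\psi(1)=\langle d_j,x_l-x_{j+1}\rangle+\|d_j\|^2\langle x_j,x_{j+1}-x_l\rangle>0,$$
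because the arc is shorter than a semicircle. Since $\psi$ is affine, (3.16) follows.

We choose numbers $c_0=1>c_1>\dots>0$ inductively, and put
$$\kappa_j=\frac{c_j-c_{j+1}}{\|D_j\|^2},\qquad f_j(x)=c_{j+1}+\kappa_j\langle D_j,q_{j+1}-x\rangle.$$
Given $c_j$, we require $c_{j+1}\le\kappa_j\epsilon_j$ and $c_{j+1}(1+2/\|D_{j+1}\|)\le c_j$. Both hold for all small $c_{j+1}$. We also require that
$$R_j=\frac{\log(c_j/c_{j+1})}{\log(1+\kappa_j^2\|D_j\|^2)}$$
be an integer. This is possible because $R_j$ is continuous in $c_{j+1}$ and tends to infinity as $c_{j+1}\downarrow0$.

Let $H$ be the space containing the arcs. In $H\times\mathbf R$ define $C_4=H\times\{0\}$ and
$$C_i=\{(x,t):t\ge f_j(x)\text{ for every }j\text{ such that }d_j\text{ has colour }i\},\qquad i=1,2,3.$$
By (3.16), all four sets contain the origin.

If $x_l$ is an endpoint of a chord of colour $i$, then $(q_l,c_l)\in C_i$. To see this, let $d_j$ have colour $i$. For $l=j,j+1$ we have $f_j(q_l)=c_l$. For $l\ge j+2$, (3.16) gives $f_j(q_l)\le0$. For $l<j$,
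$$f_j(q_l)\le c_j(1+2/\|D_j\|)\le c_{j-1}\le c_l.$$
By convexity, $C_i$ contains the graph of $f_j$ over $[q_j,q_{j+1}]$ whenever $d_j$ has colour $i$.

For $x$ on this segment, the projection of $(x,0)$ onto the epigraph of $f_j$ is $(x',f_j(x'))$, where
$$f_j(x')=\frac{f_j(x)}{1+\kappa_j^2\|D_j\|^2},\qquad x'=x+f_j(x')\kappa_jD_j.$$
As long as $f_j(x')\ge c_{j+1}$, this point lies in $C_i$, and so it is also the projection onto $C_i$. Therefore
$$(P_{C_4}P_{C_i})^{R_j}(q_j,0)=(q_{j+1},0).$$
The resulting sequence of projections uses each set infinitely often and contains every $(q_j,0)$. Hence it does not converge weakly. ∎
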